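\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{approach}{Approach}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Solving composite saddle-point problems with one low-dimensional group of variables at a dimension-free cost for the composite term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\min_x\max_y\{r(x)+F(x,y)-h(y)\}$, where $x$ has small dimension $n$, no smoothness in $x$ is assumed, and $y$ has arbitrary dimension. Let $\kappa_F$ and $\kappa_h$ be the smoothness constants of $F(x,\cdot)$ and $h$ divided by the strong convexity constant of $h$. In the known bounds on the total number of oracle calls, $\sqrt{\kappa_h}$ is multiplied by $n$ or, at best, by $\sqrt n$. We remove this factor. A deterministic method reaches accuracy $\eps$ with the optimal number $O(\sqrt{\kappa_h}\ln\frac1\eps)$ of gradients of $h$ and with $O((n+\sqrt{\kappa_h})\ln\frac1\eps)$ subgradients in $x$. The best total count drops from $\widetilde O(n+\sqrt{n\kappa_F}+\sqrt{n\kappa_h})$ to $\widetilde O(n+\sqrt{n\kappa_F}+\sqrt{\kappa_h})$. For $\kappa_F\le n+\sqrt{\kappa_h}$ our total count is optimal up to a constant factor. The main tool is a cutting-plane method for log-concave densities that works with the step weights prescribed by an accelerated method.

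Bibliography: 22 titles.
\end{abstract}

\section{Introduction}

Saddle-point problems in which one player has only a few variables arise in optimization with a small number of constraints and in learning with a worst-case loss over a few groups. Cutting-plane methods suit the small group of variables, and accelerated gradient methods suit the large one. The cost of combining the two has been studied in \cite{source,FG,mixed,Xu,Usm}.

This paper deals with the composite problem
\begin{equation}\label{problem}
\min_{x\in Q}\max_{y\in\R^m}\{r(x)+F(x,y)-h(y)\},
\end{equation}
where $Q\subset\R^n$ is a convex body and $r$ is convex. The coupling $F$ is convex in $x$, and concave and $L_{yy}$-smooth in $y$. The composite term $h$ is $\mu$-strongly convex and $L_h$-smooth. We put $\kappa_F=L_{yy}/\mu$ and $\kappa_h=L_h/\mu$. Three kinds of oracle calls are counted separately: subgradients of $r+F$ in $x$, gradients $\nabla_yF$, and gradients $\nabla h$. The notation $\widetilde O(\cdot)$ hides the first or second power of a logarithm.

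Gladin, Kuruzov, Pasechnyuk, Stonyakin, Alkousa and Gasnikov \cite[Theorem~2]{source} applied Vaidya's method in $x$ and solved each inner problem accurately. This takes $\widetilde O(n)$ subgradients in $x$, $\widetilde O(n\sqrt{\kappa_F})$ gradients $\nabla_yF$ and $\widetilde O(n\sqrt{\kappa_h})$ gradients $\nabla h$. The best later result that we know of is due to Fomin and Gasnikov \cite[Theorem~1]{FG}. They replaced the accurate inner solutions by short accelerated runs. This turns the product $n\sqrt{\kappa_F+\kappa_h}$ into $n+\sqrt{n(\kappa_F+\kappa_h)}$ and saves a logarithm. They also note the remaining gap to the additive lower bound, which is of order $(n+\sqrt{\kappa_F+\kappa_h})\ln\frac1\eps$.

Dimension-free gradient counts have been obtained under further assumptions. These include strong convexity in $x$ together with a Lipschitz cross-derivative \cite[Theorem~4]{FG}, smoothness in all variables \cite{multi,MPS}, and a coupling that is affine in $x$ with an oracle for its whole Jacobian \cite{ZL,LLK}. One can also linearize $h$ in an outer accelerated loop and run a cutting-plane method at every step. This needs only $\widetilde O(\sqrt{\kappa_h})$ gradients of $h$, but the product $n\sqrt{\kappa_h}$ then appears in the other two counts.

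\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\caption{Orders of the numbers of oracle calls for problem \eqref{problem}. Here $N=n+\lceil\sqrt{\kappa_h}\rceil$, and $\Lambda$ stands for $\ln(C/\eps)$, with a problem-dependent constant $C$ that differs between the papers.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
 & subgradients in $x$ & $\nabla_yF$ & $\nabla h$\\ \hline
\cite[Theorem 2]{source} & $n\Lambda$ & $n\sqrt{\kappa_F}\,\Lambda^2$ & $n\sqrt{\kappa_h}\,\Lambda^2$\\ \hline
\cite[Theorem 1]{FG} & $n\Lambda$ & \multicolumn{2}{c|}{$(n+\sqrt{n\kappa_F}+\sqrt{n\kappa_h})\Lambda$ of each}\\ \hline
Theorem \ref{main} & $N\Lambda$ & $(N+\sqrt{N\kappa_F})\Lambda$ & $\sqrt{\kappa_h}\,\Lambda$\\ \hline
Theorem \ref{main}, $\kappa_h\le n^2$ & $n\Lambda$ & $(n+\sqrt{n\kappa_F})\Lambda$ & $\sqrt{\kappa_h}\,\Lambda$\\ \hline
Theorem \ref{large}, $\kappa_h>n^2$ & $\sqrt{\kappa_h}\,\Lambda^2$ & $(\sqrt{\kappa_h}+\sqrt{n\kappa_F})\Lambda^2$ & $\sqrt{\kappa_h}\,\Lambda^2$\\ \hline
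\end{tabular}
\end{table}

In the present paper we show, without any such assumption, that the dimension and $\sqrt{\kappa_h}$ enter the complexity additively (see Table~\ref{tab}). For all values of the parameters, the number of gradients of $h$ is optimal, and its bound is smaller than that of \cite{FG} by a factor of at least $\sqrt n$. If $\kappa_h\le n^2$, the other two bounds do not grow. If $\kappa_h>n^2$, we use more subgradients in $x$ than \cite{source,FG}, but only as many, in order, as gradients of $h$. In all cases the total number of calls can be made
\[
\widetilde O\bigl(n+\sqrt{n\kappa_F}+\sqrt{\kappa_h}\bigr).
\]
For example, let $\kappa_h=n^2$ and $\kappa_F\le n$. Then the total is of order $n^2\Lambda^2$ in \cite{source}, $n^{3/2}\Lambda$ in \cite{FG}, and $n\Lambda$ here.

The difficulty is that an accelerated method fixes the weight of each step in advance, while a cutting-plane method cannot promise that its next answer will deserve any weight. We keep a log-concave density on triples $(x,y,p)$, where $p$ is a guess for the gradient of $h$ at the solution. To make one step of prescribed weight, we cut this density through successive centres of gravity until an exponential moment becomes small. Then we reweight the density by the minimum of these cuts. A single step may need many cuts. However, each cut lowers the bound on the normalizing constant by a fixed factor, so the cuts of all steps are paid for by one volume argument. This rule and its analysis (Lemma~\ref{lem:round}) are the main new ingredient.

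Several other ingredients are known. The centre-of-gravity method is due to Levin \cite{Levin} and Newman \cite{Newman}, and centres of log-concave priors are used in learning theory \cite{GNT}. Cuts in the space of pairs $(y,p)$ come from projective splitting \cite{ES}. Comparison with a shifted Gaussian is standard in Bayesian online learning \cite{KN}. Reusing one gradient for many inner steps is gradient sliding \cite{Lan,AGS,MPS}, and proximal steps with a relative error are computed by an accelerated method in \cite{HM}.

The paper consists of this introduction, one main section, a conclusion and appendices. Section~\ref{sec:scheme} fixes the setting and describes the inexact proximal step. Section~\ref{sec:cut} states the main theorem, presents the methods and derives the estimates. The proofs of Lemmas \ref{lem:step}--\ref{lem:stage} and of Theorem~\ref{large} are in the appendices, followed by the statements of the known results we use.

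\section{Main results}

\subsection{The scheme for deriving the complexity estimates}\label{sec:scheme}

\subsubsection{Statement of the problem}

Let $Q\subset\R^n$ be compact and convex with nonempty interior. The functions $r$, $F$, $h$ are finite and continuous, $r$ is convex, $F$ is convex-concave, and $h$ is $\mu$-strongly convex with respect to the Euclidean norm $|\cdot|$. We change signs and put
\[
f(x,y)=-r(x)-F(x,y),\qquad \varphi(x)=\min_{y\in\R^m}\{f(x,y)+h(y)\}.
\]
Thus $f$ is concave in $x$ and convex in $y$, and \eqref{problem} is the problem of maximizing the concave function $\varphi$ over $Q$. Let $y(x)$ be the inner minimizer, let $x_*$ maximize $\varphi$, and put $\varphi_*=\varphi(x_*)$, $y_*=y(x_*)$. By the minimax theorem $(x_*,y_*)$ is a saddle point, so
\begin{equation}\label{saddle}
f(x,y_*)+h(y_*)\le\varphi_*\qquad\text{for all }x\in Q.
\end{equation}
We are given a starting point $y^0$ and numbers $B,R>0$ such that $\varphi_*-\varphi(x)\le B$ and $|y(x)-y^0|\le R$ on $Q$. As in \cite{source}, such constants appear only under logarithms.

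\begin{definition}\label{def:sol}
A pair $(\tilde x,\tilde y)\in Q\times\R^m$ is an \emph{$\eps$-solution} if $\varphi_*-\varphi(\tilde x)\le\eps$ and $\frac\mu2|\tilde y-y_*|^2\le\eps$.
\end{definition}

\begin{remark}
We do not need strong convexity in $x$. If $r$ is $\mu_x$-strongly convex, then an $\eps$-solution also satisfies $\frac{\mu_x}2|\tilde x-x_*|^2\le\eps$. Our estimates then hold for the distance criterion of \cite{source}, with a change only under the logarithm.
\end{remark}

One call of the \emph{$x$-oracle} at $(x,y)\in\operatorname{int}Q\times\R^m$ returns $f(x,y)$ and a supergradient of $f(\cdot,y)$ at $x$. As in \cite{source}, function values are used only to form the output. As in \cite{FG}, only oracle calls are counted. In particular, integrals of explicitly given log-concave functions are regarded as computable.

\subsubsection{Computing an inexact analogue of the proximal step}

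The gradients $\nabla_yF$ will be used only for the following operation.

\begin{definition}\label{def:step}
Let $\psi:\R^m\to\R$ be convex and $\beta>0$. A pair $(z,s)\in\R^m\times\R^m$ is a \emph{$\beta$-step} for $\psi$ at $(\hat y,\hat p)$ if the affine function
\begin{equation}\label{minorant}
\ell(y)=\psi(z)+\ip{\hat p}{z-\hat y}+\ip{s}{y-\hat y}+\frac\gamma4,\qquad
\gamma=\beta|z-\hat y|^2+\frac1\beta|s+\hat p|^2,
\end{equation}
satisfies $\ell\le\psi$ on $\R^m$. We call $\ell$ the \emph{minorant} of the step.
\end{definition}

For example, the exact minimizer $z$ of $\psi(y)+\ip{\hat p}y+\frac\beta2|y-\hat y|^2$ gives a $\beta$-step with $s=-\hat p-\beta(z-\hat y)$. The definition leaves enough slack for a step to be computed without logarithmic factors.

\begin{lemma}\label{lem:step}
Let $\psi=\psi_1+\psi_2$, where both terms are convex and $\nabla\psi_1$ is $L_1$-Lipschitz.
\begin{enumerate}
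\item A $\beta$-step for $\psi$ at any point can be found with $O(1+\sqrt{L_1/\beta})$ evaluations of $\nabla\psi_1$ and minimizations of functions of the form $\psi_2(y)+\ip cy+\frac{L_1+\beta}2|y|^2$.
\item If $\nabla\psi_2$ is $L_2$-Lipschitz, it can be found with $O(1+\sqrt{L_i/\beta})$ evaluations of $\nabla\psi_i$, $i=1,2$.
\end{enumerate}
\end{lemma}

\subsection{A cutting-plane method with prescribed weights and its application to complexity estimates for saddle-point problems}\label{sec:cut}

We work under the smoothness conditions of \cite[Theorem 2]{source}.

\begin{assumption}\label{ass}
For every $x\in Q$ the map $\nabla_yF(x,\cdot)$ is $L_{yy}$-Lipschitz, and one of the following holds:
\begin{enumerate}
\item[(a)] $h$ is prox-friendly, that is, $h(y)+\ip{c_1}y+c_2|y|^2$ can be minimized explicitly for all $c_1\in\R^m$, $c_2>0$;
\item[(b)] $\nabla h$ is $L_h$-Lipschitz.
\end{enumerate}
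\end{assumption}

The main result concerns case (b); we return to case (a) in Corollary~\ref{cor}. Throughout, $0<\eps\le B+\mu R^2$ and
\[
N=n+\lceil\sqrt{\kappa_h}\rceil,\qquad \Lambda=\ln\frac{2\kappa_h(B+\mu R^2)}\eps .
\]
All constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{main}
Under Assumption \ref{ass}(b), a deterministic method finds an $\eps$-solution of \eqref{problem} with
\begin{gather*}
O(N\Lambda)\ \text{ calls of the $x$-oracle},\\
O\bigl((N+\sqrt{N\kappa_F})\Lambda\bigr)\ \text{ evaluations of }\nabla_yF,\\
O(\sqrt{\kappa_h}\,\Lambda)\ \text{ evaluations of }\nabla h .
\end{gather*}
\end{theorem}

\begin{remark}[optimality]
For $F\equiv0$ the problem splits into two independent ones. A deterministic method needs $\Omega(n\ln\frac B\eps)$ calls to minimize a convex function of variation $B$ on a cube. It needs $\Omega(\sqrt{\kappa_h}\ln\frac{\mu R^2}\eps)$ gradients to minimize $h$, if $\kappa_h\ge2$ and $m$ is large enough \cite{NY,Nes}. Hence, as $\eps\to0$, the third bound of Theorem~\ref{main} is optimal up to a constant factor. So is the first bound when $\kappa_h\le n^2$, and so is the sum of all three when $\kappa_F\le N$.
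\end{remark}

We now describe the two parts of the method. Their analysis does not use the smoothness of $f$.

\subsubsection{The cutting-plane method for log-concave densities}

Fix $\beta,\theta>0$. Write $\xi=(y,p)\in\R^{2m}$ and $u=(x,\xi)$, and let
\[
\|\xi\|^2=\beta|y|^2+\frac1\beta|p|^2 .
\]
Denote by $\mathcal N_a$ the Gaussian density on $\R^{2m}$ proportional to $\exp(-\|\xi-a\|^2/(2\theta))$. A probability density $\pi$ on $Q\times\R^{2m}$ is \emph{admissible} if
\[
\pi(x,\xi)=\exp\Bigl(-W(x,\xi)-\frac{\|\xi\|^2}{2\theta}\Bigr)
\]
for a finite convex function $W$. We use the same letter for the corresponding measure.

\begin{algo}[one round]\label{alg:round}
The input is an admissible density $\pi$ with centre of gravity $(\hat x,\hat y,\hat p)$, and a pair $(y^\circ,p^\circ)$ such that
\begin{equation}\label{wave}
\beta y^\circ+p^\circ=\beta\hat y+\hat p .
\end{equation}
Put $C_1=Q\times\R^{2m}$. For $j=1,2,\dots$ do the following.
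\begin{enumerate}
\item Let $u_j=(x_j,y_j,p_j)$ be the centre of gravity of the restriction of $\pi$ to $C_j$.
\item Find a $\beta$-step $(z_j,s_j)$ for $f(x_j,\cdot)$ at $(y_j,p_j)$. Let $\ell_j$ be its minorant.
\item Call the $x$-oracle at $(x_j,z_j)$. With the returned supergradient $v_j$, put
\begin{gather*}
e_j(u)=\ip{v_j}{x-x_j}-\ip{s_j+p^\circ}{y-y_j}+\ip{z_j-y^\circ}{p-p_j},\\
\Phi_j=\frac1{25\theta}\min_{i\le j}e_i,\qquad Z_j=\int\exp(\Phi_j/2)\,d\pi .
\end{gather*}
\item If $Z_j\le2\sqrt{\pi(C_j)}$, stop and return $\pi^+=\pi\exp(\Phi_j/2)/Z_j$. Otherwise put $C_{j+1}=\{u\in C_1:\Phi_j(u)\ge0\}$.
\end{enumerate}
\end{algo}

The sets $C_j$ serve only to choose the query points, and they need not contain the solution. Since $\Phi_j$ is concave, the density $\pi^+$ is again admissible.

\begin{lemma}\label{lem:round}
Algorithm \ref{alg:round} is well defined and stops after finitely many iterations. If it makes $j$ iterations, then for all $x\in Q$ and $\xi=(y,p)\in\R^{2m}$
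\begin{multline}\label{round}
\min_{i\le j}\bigl\{f(x,z_i)+\ip p{z_i-y}-\ell_i(y)\bigr\}+\ip{y^\circ-y}{p^\circ-p}\\
\le50\theta\Bigl(\E\ln\frac{\pi^+(x,\xi+\zeta)}{\pi(x,\xi+\zeta)}+1-\frac j8\Bigr),
\end{multline}
where $\zeta$ is a random vector with density $\mathcal N_0$.
\end{lemma}

The left-hand side of \eqref{round} has the same weight in every round, however large the supergradients $v_i$ are. The logarithms telescope over consecutive rounds, and the term $-j/8$ will bound the total number of cuts. The vector $\zeta$ appears only in the analysis.

\subsubsection{The accelerated method for the composite term}

It remains to choose the pairs $(y^\circ,p^\circ)$. We take $p^\circ$ to be the gradient at $y^\circ$ of a quadratic model of $h$, and we update the model by an accelerated method. Put
\begin{equation}\label{param}
\beta=N\mu,\quad T=16\lceil\sqrt{\kappa_h}\rceil,\quad I=\Bigl\lceil\frac{800N}T\Bigr\rceil,\quad J=IT,\quad\lambda=\frac{8L_h}T,\quad A_t=\frac T8+t .
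\end{equation}
Note that $800N\le J\le816N$.

\begin{algo}[one stage]\label{alg:stage}
The input is a positive log-concave probability density $\rho$ on $Q$, a point $c\in\R^m$ and $\theta>0$. Put $\pi(x,\xi)=\rho(x)\,\mathcal N_{(c,\nabla h(c))}(\xi)$ and $\bar y_0=d_0=c$. For $t=1,\dots,T$ do the following.
\begin{enumerate}
\item Compute $q_t=\nabla h(w_t)$, where $w_t=(A_{t-1}\bar y_{t-1}+d_{t-1})/A_t$.
\item Repeat $I$ times: find the centre of gravity $(\hat x,\hat y,\hat p)$ of $\pi$, put
\[
y^\circ=\frac{\beta\hat y+\hat p-q_t+\lambda d_{t-1}}{\beta+\lambda},\qquad p^\circ=q_t+\lambda(y^\circ-d_{t-1}),
\]
so that \eqref{wave} holds, and replace $\pi$ by the output of Algorithm~\ref{alg:round}.
\item Let $d_t$ be the mean of these $I$ points $y^\circ$, and put $\bar y_t=(A_{t-1}\bar y_{t-1}+d_t)/A_t$.
\end{enumerate}
Return $c^+=\bar y_T$ and $\rho^+(x)=\int\pi(x,\xi)\,d\xi$.
\end{algo}

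The density $\rho^+$ is finite and positive on $Q$, and it is log-concave by Theorem~\ref{prekopa}. For $x\in Q$ define
\[
D_x(w)=h(w)-h(y(x))-\ip{\nabla h(y(x))}{w-y(x)}\ \ge\ \frac\mu2|w-y(x)|^2 .
\]

\begin{lemma}\label{lem:stage}
Suppose that Algorithm \ref{alg:stage} calls the $x$-oracle $\nu$ times, and let $\check f$ be a function with $\check f\ge\ell$ for every minorant $\ell$ computed in it. Then for all $x\in Q$ and $y\in\R^m$
\begin{equation}\label{stage}
\varphi(x)-\check f(y)-h(y)+D_x(c^+)\le\frac3{16}D_x(c)+\frac{3\mu}{64}|y-c|^2+\frac{50\theta}J\Bigl(J-\frac\nu8+\ln\frac{\rho^+(x)}{\rho(x)}\Bigr).
\end{equation}
\end{lemma}

\subsubsection{Complexity estimates for the saddle-point problem}

We restart the Gaussian part of the density at each stage, but keep what has been learned about $x$.

\begin{approach}\label{app1}
Let $\theta_0=B+L_hR^2$, and let $K$ be the least positive integer for which
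\begin{equation}\label{K}
\delta:=409K2^{-K}\theta_0\le\frac\eps{4\kappa_h^2}.
\end{equation}
Start from $c_0=y^0$ and the uniform density $\rho_0$ on $Q$. For $k=0,\dots,K-1$ obtain $(\rho_{k+1},c_{k+1})$ by applying Algorithm~\ref{alg:stage} to $(\rho_k,c_k)$ with $\theta=2^{-k}\theta_0$. Let the index $i$ run over all queries of the whole run. Output
\[
\tilde y=c_K,\qquad\tilde x=\sum_i\omega_ix_i,
\]
where $\omega$ maximizes over the unit simplex the concave quadratic function
\[
\Upsilon(\omega)=\sum_i\omega_i\ell_i(\tilde y)-\frac1{2\mu}\Bigl|\sum_i\omega_is_i+\nabla h(\tilde y)\Bigr|^2 .
\]
\end{approach}

\begin{proof}[Proof of Theorem \ref{main}]
We analyse Approach~\ref{app1}. Since $\theta_0\le\kappa_h(B+\mu R^2)$, we have $K=O(\Lambda)$. By Lemma~\ref{lem:round} the run is finite. Let $\check f=\max_i\ell_i$, let $\check y$ minimize $\check f+h$, and put
\[
\Gamma=\varphi_*-\check f(\check y)-h(\check y),\qquad\Gamma_x=\varphi_*-\varphi(x).
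\]
Lemma~\ref{lem:stage} holds for all $x$ and $y$ at once, so we may choose them after the run. We take $y=\check y$. The set $Q'=x_*+2^{-K}(Q-x_*)\subset Q$ contains a point $x$ with $\rho_K(x)\le1/\operatorname{vol}Q'$, and we fix such a point. Then, using the concavity of $\varphi$,
\begin{equation}\label{choice}
\ln\frac{\rho_K(x)}{\rho_0(x)}\le nK\ln2\le KJ,\qquad\Gamma_x\le2^{-K}B .
\end{equation}

Since $\ell_i\le f(x_i,\cdot)$, inequality \eqref{saddle} gives $\check f(y_*)+h(y_*)\le\varphi_*$. By strong convexity, $\frac\mu2|\check y-y_*|^2\le\Gamma$. In the same way $\frac\mu2|y(x)-y_*|^2\le\Gamma_x$. Put $E_k=\Gamma+D_x(c_k)\ge0$. Passing from $\check y$ to $c_k$ through $y_*$ and $y(x)$, we get
\begin{equation}\label{dist}
\mu|\check y-c_k|^2\le6(E_k+\Gamma_x).
\end{equation}
Let $\nu_k$ be the number of calls of the $x$-oracle in stage $k$. For this stage the left-hand side of \eqref{stage} equals $E_{k+1}-\Gamma_x$. Since $\frac3{16}+\frac{18}{64}<\frac12$, inequalities \eqref{stage} and \eqref{dist} give
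\[
E_{k+1}\le\frac12E_k+\frac32\Gamma_x+2^{-k}\,\frac{50\theta_0}J\Bigl(J-\frac{\nu_k}8+\ln\frac{\rho_{k+1}(x)}{\rho_k(x)}\Bigr).
\]
Multiply by $2^k$, sum over $k<K$ and use \eqref{choice}:
\[
2^{K-1}E_K+\frac{25\theta_0}{4J}\sum_k\nu_k\le\frac12E_0+\frac32B+100K\theta_0 .
\]
Here $E_0\le\Gamma+\frac12L_hR^2\le E_K+\frac12L_hR^2$, and $2^{K-1}-\frac12\ge2^{K-2}$. Therefore
\[
2^{K-2}E_K+\frac{25\theta_0}{4J}\sum_k\nu_k\le102K\theta_0 .
\]
Both terms on the left are nonnegative, so
\begin{equation}\label{final}
\sum_k\nu_k\le17KJ,\qquad E_K+\Gamma_x\le\delta .
\end{equation}

\emph{Oracle calls.} By \eqref{final} the $x$-oracle is called $O(N\Lambda)$ times. Each call comes with one $\beta$-step. By Lemma~\ref{lem:step} with $\psi_2=0$, this step costs $O(1+\sqrt{\kappa_F/N})$ evaluations of $\nabla_yF$. The gradient of $h$ is evaluated at most $K(T+1)+1=O(\sqrt{\kappa_h}\,\Lambda)$ times.

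\emph{Accuracy.} First,
\[
\tfrac\mu2|\tilde y-y_*|^2\le\mu|c_K-y(x)|^2+\mu|y(x)-y_*|^2\le2(E_K+\Gamma_x)\le2\delta\le\eps .
\]
Next, $f(\tilde x,\cdot)\ge\sum_i\omega_i\ell_i$ by concavity in $x$. Bounding $h$ from below by strong convexity at $\tilde y$ and minimizing over $y$, we obtain $\varphi(\tilde x)\ge h(\tilde y)+\Upsilon(\omega)$. The optimality condition for $\check y$ provides a point $\check\omega$ of the simplex with $\sum_i\check\omega_i\ell_i(\check y)=\check f(\check y)$ and $\sum_i\check\omega_is_i=-\nabla h(\check y)$. As $\Upsilon(\omega)\ge\Upsilon(\check\omega)$,
\begin{align*}
\varphi(\tilde x)&\ge\check f(\check y)+h(\tilde y)-\ip{\nabla h(\check y)}{\tilde y-\check y}-\frac1{2\mu}|\nabla h(\tilde y)-\nabla h(\check y)|^2\\
&\ge\varphi_*-\Gamma-\frac{L_h^2}{2\mu}|\tilde y-\check y|^2\ \ge\ \varphi_*-\delta-3\kappa_h^2\delta\ \ge\ \varphi_*-\eps .
\end{align*}
The last line uses the convexity of $h$, then \eqref{dist} and \eqref{final}, and finally \eqref{K}.
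\end{proof}

The same method covers case (a). It can also keep the number of calls of the $x$-oracle independent of $\kappa_h$, at the price of more gradients of $h$. The resulting estimates are those of \cite[Theorem~1]{FG}, with the counts for $F$ and $h$ separated.

\begin{corollary}\label{cor}
Let $\Lambda_0=\ln(2(B+\mu R^2)/\eps)$. Under Assumption \ref{ass}, an $\eps$-solution can be found with $O(n\Lambda_0)$ calls of the $x$-oracle and values of $h$, with $O((n+\sqrt{n\kappa_F})\Lambda_0)$ evaluations of $\nabla_yF$, and with
\begin{itemize}
\item $O((n+\sqrt{n\kappa_F})\Lambda_0)$ proximal operations for $h$ in case (a);
\item $O((n+\sqrt{n\kappa_h})\Lambda_0)$ evaluations of $\nabla h$ in case (b).
\end{itemize}
\end{corollary}

\begin{proof}
Add the convex function $\psi_2=h-\frac\mu2|\cdot|^2$ to $f$, and take $\frac\mu2|\cdot|^2$ as the composite term. Its condition number is $1$, so $N=n+1$ and $\beta=(n+1)\mu$. In the proof of Theorem~\ref{main} the smoothness of $f$ was used only to bound the cost of a $\beta$-step. This cost is now given by part 1 of Lemma~\ref{lem:step} in case (a) and by part 2 in case (b). The minimizations in part 1 are proximal operations for $h$, because $\beta>\mu$.
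\end{proof}

If $\kappa_h>n^2$, the term $\sqrt{N\kappa_F}$ in Theorem~\ref{main} may be much larger than $\sqrt{n\kappa_F}$. An outer loop of the Catalyst type \cite{Cat} corrects this at the cost of one more logarithm.

\begin{approach}[the case $\kappa_h>n^2$]\label{app2}
Put $\alpha=L_h/n^2$ and apply the fast gradient method to
\[
\Pi(w)=\min_{y}\max_{x\in Q}\Bigl\{f(x,y)+h(y)+\frac\alpha2|y-w|^2\Bigr\}.
\]
Compute each gradient of $\Pi$ approximately, by solving this saddle-point problem with Approach~\ref{app1}.
\end{approach}

\begin{theorem}\label{large}
Let Assumption \ref{ass}(b) hold and $\kappa_h>n^2$. Then Approach \ref{app2} finds an $\eps$-solution with $O(\sqrt{\kappa_h}\,\Lambda^2)$ calls of the $x$-oracle and evaluations of $\nabla h$, and with $O((\sqrt{\kappa_h}+\sqrt{n\kappa_F})\Lambda^2)$ evaluations of $\nabla_yF$.
\end{theorem}

\section{Conclusion}

We have shown that in problem \eqref{problem} the dimension of the small group of variables need not multiply the cost of the smooth composite term. The number of gradients of $h$ has the same order as for minimizing $h$ alone. For $\kappa_h\le n^2$ this is achieved together with the optimal number of subgradients in $x$. For all values of the parameters, Theorems~\ref{main} and~\ref{large} give $\widetilde O(n+\sqrt{n\kappa_F}+\sqrt{\kappa_h})$ oracle calls in total, so the factor $\sqrt n$ is attached only to the curvature of the coupling.

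Three questions are not settled here. For $\kappa_h\gg n^2$, Theorem~\ref{main} is optimal in the number of gradients of $h$, and Corollary~\ref{cor} in the number of subgradients in $x$; we do not know whether one method can be optimal in both. We make no claim about the optimality of the term $\sqrt{n\kappa_F}$. Finally, our estimates concern oracle calls only. The method uses exact centres of gravity, like that of \cite{FG} and unlike that of \cite{source}, and we have not analysed an implementation with approximate ones.

\appendix

\section{Proof of Lemma \ref{lem:step}}

Put $q(y)=\ip{\hat p}y+\frac\beta2|y-\hat y|^2$ and $\Psi=\psi+q$. Suppose that for some $M>0$ and every $w$ we can find a point $w^+$ and the slope of an affine function $l_w$ such that
\begin{equation}\label{desc}
\Psi(w^+)\le l_w(w)-\frac1{2M}|\nabla l_w|^2 ,
\end{equation}
where $l_w$ is the sum of an affine minorant of $\psi$ and the tangent of $q$ at $w$. We first show, by Nesterov's estimate sequence argument \cite{Nes}, that $\lceil2\sqrt{M/\beta}\rceil$ such operations give a $\beta$-step.

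In this appendix let $a_k=k/(2M)$ and $A_k=a_1+\dots+a_k=k(k+1)/(4M)$, so that $Ma_k^2\le A_k$. Start from $z_0=d_0=\hat y$ and put
\[
w_k=\frac{A_{k-1}z_{k-1}+a_kd_{k-1}}{A_k},\qquad l_k=l_{w_k},\qquad z_k=w_k^+,\qquad d_k=d_{k-1}-a_k\nabla l_k .
\]
The point $d_k$ minimizes $\sum_{i\le k}a_il_i(y)+\frac12|y-\hat y|^2$. Let $U_k$ be the minimum value. Then $U_k\ge A_k\Psi(z_k)$. Indeed, this holds for $k=0$, and by induction, the inequality $l_k\le\Psi$ and \eqref{desc},
\begin{align*}
U_k&=U_{k-1}+a_kl_k(d_{k-1})-\frac{a_k^2}2|\nabla l_k|^2\ge A_{k-1}l_k(z_{k-1})+a_kl_k(d_{k-1})-\frac{A_k}{2M}|\nabla l_k|^2\\
&=A_k\Bigl(l_k(w_k)-\frac1{2M}|\nabla l_k|^2\Bigr)\ge A_k\Psi(z_k).
\end{align*}
For $k=\lceil2\sqrt{M/\beta}\rceil$ we have $1/A_k\le\beta$. Let $\tilde\ell\le\psi$ be the mean, with weights $a_i/A_k$, of the minorants of $\psi$ contained in the $l_i$. Let $s$ be its slope and $z=z_k$. The tangents of $q$ lie below $q$, so
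\[
\psi(z)+q(z)\le\min_y\bigl\{\tilde\ell(y)+\ip{\hat p}y+\beta|y-\hat y|^2\bigr\}=\tilde\ell(\hat y)+\ip{\hat p}{\hat y}-\frac1{4\beta}|s+\hat p|^2 .
\]
Hence the function $\ell$ in \eqref{minorant} satisfies $\ell(\hat y)\le\tilde\ell(\hat y)$. The slopes of $\ell$ and $\tilde\ell$ agree, so $\ell\le\tilde\ell\le\psi$, and $(z,s)$ is a $\beta$-step.

It remains to realize \eqref{desc}. Let $t_w$ be the tangent of $\psi_1+q$ at $w$ and let $c$ be its slope. Then
\begin{equation}\label{up}
\Psi(y)\le t_w(y)+\psi_2(y)+\frac{L_1+\beta}2|y-w|^2 .
\end{equation}

1. Take $M=L_1+\beta$ and let $w^+$ minimize the right-hand side of \eqref{up}. Then $s'=M(w-w^+)-c$ is a subgradient of $\psi_2$ at $w^+$. The function $l_w(y)=t_w(y)+\psi_2(w^+)+\ip{s'}{y-w^+}$ has slope $M(w-w^+)$. By \eqref{up},
\[
\Psi(w^+)\le l_w(w^+)+\frac M2|w^+-w|^2=l_w(w)-\frac M2|w^+-w|^2,
\]
which is \eqref{desc}.

2. By symmetry assume $L_1\le L_2$, and put $\beta'=2(L_1+\beta)$. Let $(w^+,s')$ be a $\beta'$-step for $\psi_2$ at $(w,c)$, with minorant $\ell'$. By part 1, applied to the sum $\psi_2+0$, it costs $O(1+\sqrt{L_2/\beta'})$ gradients of $\psi_2$. For $l_w=t_w+\ell'$, formulas \eqref{minorant} and \eqref{up} give
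\[
l_w(w)=t_w(w^+)+\psi_2(w^+)+\frac{\beta'}4|w^+-w|^2+\frac1{4\beta'}|s'+c|^2\ge\Psi(w^+)+\frac1{4\beta'}|\nabla l_w|^2 .
\]
This is \eqref{desc} with $M=2\beta'$. In total we use $O(\sqrt{\beta'/\beta})=O(1+\sqrt{L_1/\beta})$ gradients of $\psi_1$ and $O(\sqrt{\beta'/\beta}+\sqrt{L_2/\beta})=O(1+\sqrt{L_2/\beta})$ gradients of $\psi_2$. \qed

\section{Proof of Lemma \ref{lem:round}}

Put $H_j=-\ln\pi(C_j)$ and $S_j(t)=\pi\{\Phi_j\ge t\}$, with $S_0\equiv1$. The sets $C_j$ are nested, so $H_j$ is nondecreasing. Write $\hat\xi=(\hat y,\hat p)$, $\xi^\circ=(y^\circ,p^\circ)$ and $\xi_i=(y_i,p_i)$.

\emph{Step 1: the masses of the sets $C_j$.} We claim that whenever iteration $j$ is reached,
\begin{equation}\label{inv}
0<\pi(C_j)\le(1-1/e)^{j-1}\qquad\text{and}\qquad e^tS_{j-1}(t)\le\pi(C_j)\quad\text{for all }t\le0 .
\end{equation}
This is clear for $j=1$. Suppose that it holds for $j$ and that the algorithm does not stop at iteration $j$.

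Assume first that $e^tS_j(t)\le\pi(C_j)$ for all $t>0$. Since $S_j\le S_{j-1}$, this then holds for all real $t$, and
\[
Z_j=\int_0^\infty S_j(2\ln a)\,da\le\int_0^\infty\min\{1,\pi(C_j)a^{-2}\}\,da=2\sqrt{\pi(C_j)} .
\]
The algorithm would have stopped. So there is $t_1>0$ with
\[
e^{t_1}S_j(t_1)>\pi(C_j)\ge\pi(C_{j+1})=S_j(0)\ge S_j(t_1).
\]
In particular $S_j(t_1)>0$ and $\pi(C_{j+1})>0$. As $\Phi_j$ is concave, the function $t+\ln S_j(t)$ is concave by Theorem~\ref{prekopa}. It is larger at $t_1$ than at $0$, so it is nondecreasing on $(-\infty,0]$. This proves the second part of \eqref{inv} for $j+1$.

The affine function $e_j$ vanishes at $u_j$, and it is not identically zero because $S_j(t_1)>0$. Since $C_{j+1}=C_j\cap\{e_j\ge0\}$, Theorem~\ref{grunbaum} gives $\pi(C_{j+1})\le(1-1/e)\pi(C_j)$. The claim is proved.

Thus all the centres $u_j$ exist, $x_j\in\operatorname{int}Q$, and
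\begin{equation}\label{H}
H_j\ge0.45\,(j-1).
\end{equation}

\emph{Step 2: the displacement of the centres.} Let $(\cdot\,|\,\cdot)$ be the scalar product of the norm $\|\cdot\|$. By Theorem~\ref{prekopa} the function
\[
a\mapsto\ln\int\exp\Bigl(-W(x,\xi)-\frac{\|\xi-a\|^2}{2\theta}\Bigr)dx\,d\xi=\ln\int e^{(a|\xi)/\theta}d\pi-\frac{\|a\|^2}{2\theta}
\]
is concave. It is finite because $W$ has an affine minorant. It lies below its tangent at $a=0$, which is $(a|\hat\xi)/\theta$. Hence
\[
\ln\int e^{(a|\xi-\hat\xi)/\theta}d\pi\le\frac{\|a\|^2}{2\theta}.
\]
Take $a=\xi_i-\hat\xi$. Restricting the integral to $C_i$ and applying Jensen's inequality, we see that the left-hand side is at least $-H_i+\|a\|^2/\theta$. Therefore
\begin{equation}\label{shift}
\|\xi_i-\hat\xi\|^2\le2\theta H_i .
\end{equation}

\emph{Step 3: every cut has a margin.} Put
\[
G_i(u)=f(x,z_i)+\ip p{z_i-y}-\ell_i(y)+\ip{y^\circ-y}{p^\circ-p},\qquad b_i^2=\beta|z_i-y^\circ|^2+\frac1\beta|s_i+p^\circ|^2 .
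\]
The left-hand side of \eqref{round} is $\min_{i\le j}G_i(u)$. Let $\gamma_i$ be the number $\gamma$ in \eqref{minorant} for the $i$th step. By concavity of $f(\cdot,z_i)$ and \eqref{minorant},
\[
G_i(u)\le\ip{v_i}{x-x_i}+\ip p{z_i-y}-\ip{p_i}{z_i-y_i}-\ip{s_i}{y-y_i}-\frac{\gamma_i}4+\ip{y^\circ-y}{p^\circ-p}.
\]
The terms $\ip py$ cancel, so the right-hand side is affine in $u$, with the same slope as $e_i$. Evaluating it at $u_i$ gives
\[
G_i(u)\le e_i(u)-\frac{\gamma_i}4+\ip{y_i-y^\circ}{p_i-p^\circ}.
\]
By \eqref{wave}, $\beta(y_i-y^\circ)+(p_i-p^\circ)=\beta(y_i-\hat y)+(p_i-\hat p)$. Consequently
\[
\ip{y_i-y^\circ}{p_i-p^\circ}=\frac1{2\beta}\bigl|\beta(y_i-\hat y)+(p_i-\hat p)\bigr|^2-\frac12\|\xi_i-\xi^\circ\|^2\le\|\xi_i-\hat\xi\|^2-\frac12\|\xi_i-\xi^\circ\|^2 .
\]
Also $b_i^2\le2\gamma_i+2\|\xi_i-\xi^\circ\|^2$. Together with \eqref{shift}, these inequalities give
\begin{equation}\label{margin}
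e_i(u)\ge G_i(u)+\frac{b_i^2}8-2\theta H_i\qquad\text{for all }u\in Q\times\R^{2m}.
\end{equation}

\emph{Step 4: termination.} Suppose that the algorithm never stops. Fix $u=(x,y,p)$ and let $-p'$ be a subgradient of $f(x,\cdot)$ at $y$. Then $f(x,z_i)+\ip{p'}{z_i-y}\ge f(x,y)$, and $\ell_i(y)\le\max_Qf(\cdot,y)$. So $G_i(x,y,p')$ is bounded below uniformly in $i$. Moreover,
\[
e_i(u)-e_i(x,y,p')=\ip{z_i-y^\circ}{p-p'}\ge-\frac{b_i^2}8-\frac2\beta|p-p'|^2 .
\]
Applying \eqref{margin} at $(x,y,p')$, we conclude that $\inf_j\{\Phi_j(u)+\frac2{25}H_j\}>-\infty$ for every $u$. Choose $c>0$ such that this infimum is at least $-c$ on a set of $\pi$-measure at least $\frac12$. By $S_j\le S_{j-1}$ and \eqref{inv},
\[
\frac12\le S_j\Bigl(-c-\frac2{25}H_j\Bigr)\le\exp\Bigl(c-\frac{23}{25}H_j\Bigr)\qquad\text{for all }j .
\]
This contradicts \eqref{H}.

\emph{Step 5: proof of \eqref{round}.} Let the algorithm stop at iteration $j$. The variable $\chi_i=e_i(x,\xi+\zeta)-e_i(x,\xi)$ is centred Gaussian with variance $\theta b_i^2$. Hence $\E\exp\bigl(-(\chi_i+b_i^2/8)/(4\theta)\bigr)=1$. Bounding a maximum of exponentials by their sum and using Jensen's inequality, we get
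\[
\E\min_{i\le j}\Bigl(\chi_i+\frac{b_i^2}8\Bigr)\ge-4\theta\ln j .
\]
With \eqref{margin} this gives
\[
\E\min_{i\le j}e_i(x,\xi+\zeta)\ge\min_{i\le j}G_i(u)-2\theta H_j-4\theta\ln j .
\]
By the stopping rule,
\[
50\theta\ln\frac{\pi^+}\pi=\min_{i\le j}e_i-50\theta\ln Z_j\ge\min_{i\le j}e_i+25\theta H_j-50\theta\ln2 .
\]
Therefore
\[
50\theta\,\E\ln\frac{\pi^+(x,\xi+\zeta)}{\pi(x,\xi+\zeta)}\ge\min_{i\le j}G_i(u)+\theta\,(23H_j-4\ln j-50\ln2).
\]
By \eqref{H} and $\ln j\le j-1$, the last bracket is at least $6.35(j-1)-50\ln2\ge50(j/8-1)$. This proves \eqref{round}. \qed

\section{Proof of Lemma \ref{lem:stage}}

Fix $x$ and $y$, and put $p=\nabla h(y(x))$, $\xi=(y,p)$ and $D=D_x$. We average \eqref{round} over the $J$ rounds of the stage and estimate its three parts.

\emph{The minimum.} The point $y(x)$ minimizes $f(x,\cdot)+\ip p\cdot$. So in every round the minimum in \eqref{round} is at least
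\begin{equation}\label{part1}
f(x,y(x))+\ip p{y(x)-y}-\check f(y)=\varphi(x)-\check f(y)-h(y)+D(y).
\end{equation}

\emph{The scalar products.} At iteration $t$ we have $p^\circ-p=\nabla D(w_t)+\lambda(y^\circ-d_{t-1})$. Thus $\ip{y^\circ-y}{p^\circ-p}$ is a convex function of $y^\circ$. Its mean $P_t$ over the $I$ rounds of this iteration therefore satisfies
\[
P_t\ge\ip{d_t-y}{\nabla D(w_t)}+\frac\lambda2\bigl(|d_t-d_{t-1}|^2+|d_t-y|^2-|d_{t-1}-y|^2\bigr).
\]
Let $l\le D$ be the tangent of $D$ at $w_t$. Since $\bar y_t-w_t=(d_t-d_{t-1})/A_t$ and $L_h/A_t\le\lambda$, the smoothness of $D$ gives
\begin{align*}
A_tD(\bar y_t)&\le A_{t-1}l(\bar y_{t-1})+l(d_t)+\frac\lambda2|d_t-d_{t-1}|^2\\
&\le A_{t-1}D(\bar y_{t-1})+D(y)+\ip{\nabla D(w_t)}{d_t-y}+\frac\lambda2|d_t-d_{t-1}|^2 .
\end{align*}
Hence
\[
P_t\ge A_tD(\bar y_t)-A_{t-1}D(\bar y_{t-1})-D(y)+\frac\lambda2\bigl(|d_t-y|^2-|d_{t-1}-y|^2\bigr).
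\]
By \eqref{param}, $A_T\ge T$, $A_0=T/8$ and $\lambda/(2T)=4L_h/T^2\le\mu/64$. Summing over $t$ gives
\begin{equation}\label{part2}
\frac1T\sum_{t=1}^TP_t\ge D(c^+)-\frac18D(c)-D(y)-\frac\mu{64}|y-c|^2 .
\end{equation}

\emph{The logarithms.} Let $\xi_c=(c,\nabla h(c))$, let $\pi_{\rm end}$ be the last density of the stage, and let $\eta=\xi+\zeta$, which has density $\mathcal N_\xi$. The expectations in \eqref{round} add up to
\[
\E\ln\frac{\pi_{\rm end}(x,\eta)}{\rho(x)\mathcal N_{\xi_c}(\eta)}
=\E\ln\frac{\pi_{\rm end}(x,\eta)}{\rho(x)\mathcal N_\xi(\eta)}+\frac{\|\xi-\xi_c\|^2}{2\theta}
\le\ln\frac{\rho^+(x)}{\rho(x)}+\frac{\|\xi-\xi_c\|^2}{2\theta},
\]
by Jensen's inequality. After multiplication by $50\theta/J$, the last term becomes $25\|\xi-\xi_c\|^2/J$. Since $h$ is convex and $L_h$-smooth, $|p-\nabla h(c)|^2\le2L_hD(c)$. Using $J\ge800N$, $\beta=N\mu$ and $\kappa_h\le N^2$, we obtain
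\begin{equation}\label{part3}
\frac{25}J\|\xi-\xi_c\|^2\le\frac1{32N}\Bigl(N\mu|y-c|^2+\frac{2\kappa_h}ND(c)\Bigr)\le\frac\mu{32}|y-c|^2+\frac1{16}D(c).
\end{equation}

Finally, the terms $1-j/8$ add up to $J-\nu/8$. When \eqref{part1}, \eqref{part2} and \eqref{part3} are combined, $D(y)$ cancels, and we get \eqref{stage}. \qed

\section{Proof of Theorem \ref{large}}

Put $\sigma=\alpha/\mu=\kappa_h/n^2>1$, $\tau=(2\sigma)^{-1/2}$ and $\eps'=\eps/(405\sigma^3)$. The function $\Pi$ is the Moreau envelope of the $\mu$-strongly convex function $\max_{x\in Q}f(x,\cdot)+h$. So $\Pi$ is $\alpha$-smooth and strongly convex with constant $\alpha\mu/(\alpha+\mu)\ge\mu/2=\alpha\tau^2$, and its minimum $\varphi_*$ is attained at $y_*$. Moreover, $\nabla\Pi(w)=\alpha(w-y_w)$, where $y_w$ is the $y$-component of a saddle point of the \emph{subproblem at $w$}. By this we mean problem \eqref{problem} with composite term $h+\frac\alpha2|\cdot-w|^2$. We regard this term as $\alpha$-strongly convex, with condition number $n^2+1$.

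\emph{The outer loop.} Run the iteration of Theorem~\ref{fgm} from $a=b=y^0$, replacing $y_w$ by the $y$-component $y_w+e$ of an $\eps'$-solution of the subproblem. Then $\alpha|e|^2\le2\eps'$, and the points $a^+$ and $b^+$ are shifted by $e$ and $e/\tau$. By smoothness, the inequality $|\nabla\Pi|^2\le2\alpha(\Pi-\varphi_*)$ and Young's inequality,
\[
V\Bigl(a^++e,\,b^++\frac e\tau\Bigr)\le\Bigl(1+\frac\tau2\Bigr)V(a^+,b^+)+\Bigl(1+\frac2\tau\Bigr)\alpha|e|^2\le\Bigl(1-\frac\tau2\Bigr)V(a,b)+\frac{6\eps'}\tau .
\]
Initially $V\le\alpha R^2$. So after $k$ iterations
\begin{equation}\label{V}
V\le(1-\tau/2)^k\alpha R^2+24\sigma\eps',\qquad\mu|w-y_*|^2\le4V .
\end{equation}
The second inequality holds because $w$ lies between $a$ and $b$. After $O(\sqrt\sigma\,\Lambda)$ iterations we have $V\le25\sigma\eps'$, and hence $\alpha|w-y_*|^2\le100\sigma^2\eps'$. At this point $w$ we solve the subproblem once more. We output the $x$-component $\tilde x$ of its $\eps'$-solution together with $\tilde y=w$. Clearly $\frac\mu2|\tilde y-y_*|^2\le\eps$.

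\emph{Accuracy in $x$.} Let $\Xi(v)=\min_y\{f(\tilde x,y)+h(y)+\frac\alpha2|y-v|^2\}$. This function is differentiable and $\mu/2$-strongly convex, $\min\Xi=\varphi(\tilde x)$, and $\Xi\le\Pi$. The optimal value of the subproblem is $\Pi(w)$, so $\Xi(w)\ge\Pi(w)-\eps'\ge\varphi_*-\eps'$. With $g=\nabla\Xi(w)$,
\[
\varphi_*-\eps'+\frac{|g|^2}{2\alpha}\le\Xi\Bigl(w+\frac g{2\alpha}\Bigr)\le\Pi\Bigl(w+\frac g{2\alpha}\Bigr)\le\varphi_*+\alpha|w-y_*|^2+\frac{|g|^2}{4\alpha}.
\]
Thus $|g|^2\le404\alpha\sigma^2\eps'$, and $\varphi(\tilde x)\ge\Xi(w)-|g|^2/\mu\ge\varphi_*-405\sigma^3\eps'=\varphi_*-\eps$.

\emph{Oracle calls.} By \eqref{V}, every point $w$ that occurs satisfies
\[
|w-y(x)|\le R':=2R+\sqrt{(4\alpha R^2+\eps)/\mu}\qquad\text{for all }x\in Q .
\]
Compare the inner minimizer of the subproblem with $y(x)$. This shows that the minimizer lies within distance $R'$ of $w$, and that the inner minimum lies between $\varphi(x)$ and $\varphi(x)+\frac\alpha2R'^2$. So Theorem~\ref{main} applies to the subproblem with starting point $w$ and constants $B'=B+\frac\alpha2R'^2$ and $R'$. Since $n^2<\kappa_h$ and $\sigma\le\kappa_h$, its logarithmic factor is $O(\Lambda)$.

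One subproblem therefore costs $O(n\Lambda)$ calls of the $x$-oracle and evaluations of $\nabla h$, and $O((n+\sqrt{n\kappa_F/\sigma})\Lambda)$ evaluations of $\nabla_yF$. It remains to multiply by $O(\sqrt\sigma\,\Lambda)$ and to use $n\sqrt\sigma=\sqrt{\kappa_h}$. \qed

\section{Statements of the known results used}

\begin{theorem}[Pr\'ekopa \cite{Pre}]\label{prekopa}
If $g(a,b)\ge0$ is a log-concave function on a product of two Euclidean spaces, then $a\mapsto\int g(a,b)\,db$ is log-concave.
\end{theorem}

\begin{theorem}[Gr\"unbaum's inequality for densities, {\cite[Lemma 5.12]{LV}}]\label{grunbaum}
For a probability measure with a log-concave density on $\R^d$, every closed half-space that contains the centre of gravity has measure at least $1/e$.
\end{theorem}

\begin{theorem}[the fast gradient method; see {\cite[Section 2.2]{Nes}}]\label{fgm}
Let $\Pi$ be $\alpha$-smooth and $\alpha\tau^2$-strongly convex on $\R^m$, $0<\tau\le1$, with minimizer $y_*$. Put $V(a,b)=\Pi(a)-\Pi(y_*)+\frac{\alpha\tau^2}2|b-y_*|^2$. For any $a,b\in\R^m$, the points
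\[
w=\frac{a+\tau b}{1+\tau},\qquad a^+=w-\frac1\alpha\nabla\Pi(w),\qquad b^+=(1-\tau)b+\tau w-\frac1{\alpha\tau}\nabla\Pi(w)
\]
satisfy $V(a^+,b^+)\le(1-\tau)V(a,b)$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

\end{document}
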